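\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cS}{\mathsf{S}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\cK}{\mathsf{K}}
\newcommand{\cKK}{\mathsf{K}_3}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cO}{\mathsf{O}}
\newcommand{\cQ}{\mathsf{Q}}
\newcommand{\cZ}{\mathsf{Z}}
\newcommand{\vars}{\mathit{Var}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\move}{\rightarrowtail}
\newcommand{\app}[3]{@_{#1}(#2,#3)}

\title{Non-Termination without Loops or Fixed Points\\
in Fragments of Combinatory Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

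\begin{document}
\maketitle

\begin{abstract}
We call a proper combinator with rule $\cZ x_1\cdots x_n\to r$
\emph{ordered} if $r$ is not a variable and every subterm of $r$ that is
applied to a variable $x_i$ involves only $x_1,\dots,x_{i-1}$. We prove that
no system of ordered combinators admits a loop $t\to^+c[t\sigma]$. For the
combinator $\cS$, this proves a conjecture of Waldmann. The criterion is exact
for the systems of proper combinators that contain $\cS$ and the
$\eta$-expanded form $\cKK xyz\to xz$ of $\cK$. For the narrower class of
\emph{distributive} combinators, which includes $\cS$, $\cB$ and $\cKK$, we
also prove that no term has a fixed point under weak conversion. This answers
the questions of Wos on the fragment $\{\cB,\cS\}$. In particular,
$\{\cS,\cKK\}$ reproduces every head reduction of ordinary combinatory logic
once an extra argument is supplied, yet it has neither loops nor fixed points.
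\end{abstract}

\section{Introduction}\label{sect:intro}
The usual witness for the non-termination of a term rewrite system is a
\emph{loop}: a term that rewrites, in at least one step, to a term containing
an instance of itself. Payet~\cite{payet24} places a second kind of witness
next to it, the \emph{binary chain}, in which one sequence of rules is repeated
a varying number of times between the applications of another. His examples are
small systems built to exhibit this behaviour. Here we show that basic rules of
combinatory logic behave in the same way. They have binary chains, they have no
loop, and comparing terms up to conversion does not close these chains either.

This introduction explains the results through examples. We present the systems
in Section~\ref{sect:intro-systems} and their binary chains in
Section~\ref{sect:intro-chains}. Sections~\ref{sect:intro-loops}
and~\ref{sect:intro-fixed} describe the two main theorems.

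\subsection{Combinatory Systems}\label{sect:intro-systems}
Terms are built from variables and constants by application, which associates
to the left. A \emph{proper combinator} is a constant $\cZ$ with one rule
$\cZ x_1\cdots x_n\to r$, where $r$ is built from $x_1,\dots,x_n$ by
application alone. All the combinators in this paper are proper, and a
\emph{system} is a set of them.

\begin{example}\label{ex:rules}
We shall use the following combinators:
\[\begin{array}{lll}
\cS xyz\to xz(yz) \qquad & \cB xyz\to x(yz) \qquad & \cQ xyz\to y(xz)\\[.5ex]
\cO xy\to y(xy) & \cKK xyz\to xz & \\[.5ex]
\cK xy\to x & \cM x\to xx &
\end{array}\]
Ordinary combinatory logic is the system $\{\cS,\cK\}$. The combinator $\cKK$
differs from $\cK$ only in that it waits for one more argument. As
$\lambda$-terms, the two are $\eta$-equal.
\end{example}

\subsection{Binary Chains}\label{sect:intro-chains}
For a sequence $w$ of rules, let $\to_w$ denote their successive application. A
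binary chain is an infinite $(\to_{w_1}^*\circ\to_{w_2})$-chain~\cite{payet24}.

\begin{example}\label{ex:chain-bs}
In the system $\{\cB,\cS\}$, take any term $f$. Let $b=\cB f$, $a=\cS bb$,
$z_0=a$ and $z_{n+1}=bz_n$. With $w_1=\seq{\cB}$ and $w_2=\seq{\cS,\cB}$, we
have
\begin{equation}\label{eq:pair}
b\,y\,x\to_{w_1} f(y\,x)
\qquad\text{and}\qquad
a\,x\to_{w_2} f\big(x\,(b\,x)\big).
\end{equation}
Hence the terms $t_n=az_n$ form the binary chain
\[t_n\to_{w_2} f(z_nz_{n+1})\to_{w_1}^n f^{n+1}(t_{n+1}).\]
If $f$ is ground and its outer occurrence is dropped, then~\eqref{eq:pair} is a
\emph{recurrent pair} in the sense of~\cite{payet24}. In the notation of that
paper, $c_1=\square'\,\square$, $c_2=b\,\square$, $s=a$, $t=x$ and
$(n_1,n_2,n_3,n_4)=(0,0,1,0)$.
\end{example}

\begin{example}\label{ex:chain-s}
The same construction works with $\cS$ alone. For $b=\cS\cS$ and $a=\cS bb$, we
have $byx\to\cS x(yx)$ and $ax\to^2\cS(bx)\big(x(bx)\big)$. Again, $t_n$
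rewrites to a term that contains $t_{n+1}$. This is a well-known infinite
reduction, see~\cite{starlings,sun26}. So, every system that contains $\cS$ is
non-terminating.
\end{example}

\subsection{Loops}\label{sect:intro-loops}
The rounds of these chains take longer and longer. That does not exclude a loop
starting from some other term. Waldmann~\cite{waldmann00} proved that $\{\cS\}$
has no loop on a ground term, and conjectured that it has no loop at all.
Endrullis and Zantema~\cite{endrullisZ15} record the question as open. We prove
the conjecture for a large class of systems.

\begin{definition}\label{def:ordered}
A combinator with rule $\cZ x_1\cdots x_n\to r$ is \emph{ordered} if $r$ is not
a variable and, for every subterm of $r$ of the form $e\,x_i$, the variables of
$e$ are among $x_1,\dots,x_{i-1}$. A system is ordered if all its combinators
are.
\end{definition}

\begin{example}
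The combinators $\cS,\cB,\cQ,\cO,\cKK$ are ordered, whereas $\cK$ and $\cM$ are
not. Of the ten combinators whose termination is investigated
in~\cite{nakanoI24}, all but $\mathsf{P}_3xyz\to y(xzy)$ are ordered.
\end{example}

Our first main result is that \emph{an ordered system has no loop}
(Theorem~\ref{thm:no-loop}). Conversely, adding any combinator that is not
ordered to $\{\cS,\cKK\}$ creates a loop (Theorem~\ref{thm:dichotomy}). Thus
the ordered combinators form a maximal loop-free class of proper combinators.

The absence of loops does not come from a lack of computing power. After one
argument is added to the start term, every head reduction of $\{\cS,\cK\}$ is a
reduction of $\{\cS,\cKK\}$, step for step. So $\{\cS,\cKK\}$ is a universal
system with two rules on which every search for a loop must fail.

\subsection{Fixed Points}\label{sect:intro-fixed}
In~\cite{payet24}, the relation that compares the two ends of a loop is a
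parameter. This suggests trying a more generous comparison. A natural candidate
is the \emph{weak conversion} $\simeq$, the equivalence generated by $\to$.

In Example~\ref{ex:chain-bs}, the term $t_0$ unfolds to $f(f(f(\cdots)))$, just
as a fixed point of $f$ would. It is even obtained uniformly in $f$: for
$h=\cS(\cB\cS\cB)\cB$ we have $\cS hhf\to^*t_0$. Is there, then, a term $t$
such that $t\simeq ft$? A system has the \emph{weak fixed point property} if
every term $f$ has such a fixed point. It has the \emph{strong} one if some
ground term $Y$ satisfies $Yx\simeq x(Yx)$. Wos~\cite{wos93} asked whether
$\{\cB,\cS\}$ has these properties; the two questions became problems COL068
and COL067 of the TPTP library~\cite{tptp}. We know of no earlier answer.

\begin{definition}\label{def:distributive}
A combinator with rule $\cZ x_1\cdots x_n\to r$ is \emph{distributive} if $r$
is generated by the grammar
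\[d\ ::=\ x_i\,x_n\ \ (i<n)\quad\mid\quad x_j\,d\ \ (j\le n)
\quad\mid\quad d\,d.\]
A system is distributive if all its combinators are.
\end{definition}

Distributive combinators are ordered, and $\cS,\cB,\cQ,\cO,\cKK$ are all
distributive. Our second main result is that \emph{in a distributive system,
$t\simeq ft$ holds for no terms $t$ and $f$} (Theorem~\ref{thm:no-fixed}). The
restriction to weak conversion is needed. Up to $\beta\eta$-conversion,
$\{\cS,\cKK\}$ is ordinary combinatory logic, where every term has a fixed
point.

\subsection{Content of the Paper}
Section~\ref{sect:prel} fixes the notation. Section~\ref{sect:loops} treats
loops and Section~\ref{sect:fixed} treats fixed points; they can be read
independently. Section~\ref{sect:related} discusses earlier work and
Section~\ref{sect:conclusion} lists what remains open. The only external result
that our proofs use is the confluence of orthogonal rewrite systems.

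\section{Preliminaries}\label{sect:prel}
We follow~\cite{baaderN98} for the basic notions of term rewriting.

\subsection{Terms}
A \emph{term} is a variable, a constant, or an application $s\,t$ of two terms.
Its \emph{size} is the number of occurrences of variables and constants in it.
We write $\vars(t)$ for the set of variables of $t$, and $t$ is \emph{ground}
if this set is empty. We let $f^0(t)=t$ and $f^{n+1}(t)=f\big(f^n(t)\big)$.

\emph{Positions} are words over $\{1,2\}$, the root position is $\epsilon$, and
$t|_p$ is the subterm of $t$ at position $p$. A \emph{context} $c$ is a term
with one hole $\square$, and $c[t]$ results from filling the hole with $t$. The
application of a substitution $\sigma$ to $t$ is written $t\sigma$.

\subsection{Rewriting}
In a rule $\cZ x_1\cdots x_n\to r$, the variables $x_i$ are distinct and
$n\ge1$. A system may be infinite. Its terms are those built from variables and
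its own combinators.

A \emph{redex} is a term $\cZ a_1\cdots a_n$, and its \emph{contractum} is
$r\{x_1\mapsto a_1,\dots,x_n\mapsto a_n\}$. We write $s\to t$ if $t$ results
from $s$ by replacing a redex with its contractum. If $s\to^*t$, then $t$ is a
\emph{reduct} of $s$. Every system is orthogonal, that is, left-linear and
without critical pairs. Orthogonal systems are
confluent~\cite[Section~6.3]{baaderN98}. Hence $s\simeq t$ holds if and only if
$s$ and $t$ have a common reduct.

A \emph{partial application} is a term $\cZ a_1\cdots a_k$ with $0\le k<n$. Its
reducts are the terms $\cZ a'_1\cdots a'_k$ with $a_i\to^*a'_i$ for all $i$.
Therefore two convertible partial applications have the same combinator and the
same number of arguments, and their corresponding arguments are convertible.

\begin{definition}
A \emph{loop} is a rewrite sequence $t\to^+c[t\sigma]$, where $c$ is a context
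and $\sigma$ a substitution. It is \emph{ground} if $t$ is.
\end{definition}

These are the loops of~\cite{payet24} for the relation ``embeds an instance
of''.

\section{Loops}\label{sect:loops}
In Section~\ref{sect:ordered}, we show that ordered systems have no loop. In
Section~\ref{sect:converse}, we prove the converse for the systems that contain
$\cS$ and $\cKK$.

\subsection{Ordered Systems}\label{sect:ordered}
Throughout this subsection, the system is ordered. Rewriting never creates a
constant, so in an iterated loop some occurrence of a constant must return to
its own position. We examine the subterms that hang off the path from this
occurrence to the root, and find a smaller loop in one of them. For the
induction to work, we need a relation that is larger than rewriting.

\begin{definition}
A \emph{move} $s\move s'$ is one of the following operations.
\begin{itemize}
\item[(R)] A rewrite step $s\to s'$.
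\item[(P)] The passage from $s$ to a proper subterm $s'$.
\item[(E)] The passage from a partial application $s=\cZ a_1\cdots a_k$ to
$s'=e\{x_1\mapsto a_1,\dots,x_k\mapsto a_k\}$. Here $e$ is a subterm of the
right-hand side of $\cZ$, it is an application, and
$\vars(e)\subseteq\{x_1,\dots,x_k\}$.
\end{itemize}
The position used in (R) or (P), and the term $e$ used in (E), are part of the
move.
\end{definition}

A \emph{leaf} of a term is the position of a constant in it. Right-hand sides
contain no constants. So, in a move $s\move s'$, every leaf of $s'$ is a copy
of a unique leaf of $s$, which we call its \emph{origin}. For every
substitution $\sigma$, the same operation is a move $s\sigma\move s'\sigma$,
and the leaves of $s'$ have the same origins in both moves.

\begin{definition}
A \emph{frame} is a context of one of the two \emph{kinds} $a\,\square$ and
$\square\,a$. The term $a$ is its \emph{companion}. The \emph{stack} of a leaf
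$\lambda$ of $s$ is the sequence of frames $F_1,\dots,F_m$ met on the way from
$\lambda$ up to the root, so that $s=F_m[\cdots F_1[s|_\lambda]\cdots]$. A
\emph{frame step} $F\move F'$ has one of the forms
\begin{itemize}
\item $a\,\square\move a'\,\square$ or $\square\,a\move\square\,a'$, where
$a\move a'$;
\item $a\,\square\move\square\,a'$, where $a$ and $a'$ are arbitrary.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:stack}
Let $s\move s'$ be a move and let $\lambda'$ be a leaf of $s'$ with origin
$\lambda$. Let $F_1,\dots,F_m$ and $F'_1,\dots,F'_{m'}$ be the stacks of
$\lambda$ and $\lambda'$. Then there is an index $i$ with $1\le i\le m$ such
that $F'_j=F_j$ for all $j<i$, and
\[\text{either}\quad m'=i-1,
\qquad\text{or}\quad m'\ge i\ \text{ and }\ F_i\move F'_i.\]
\end{lemma}
\begin{proof}
There are three cases.
\begin{itemize}
\item The move is of type (P). Then the stack is truncated, and $i=m'+1$ is
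suitable.
\item The move is of type (R) and $\lambda$ is outside the redex. Then the
redex lies in the companion of some frame $F_i$. This companion is rewritten
and the other frames do not change.
\item The move is of type (R) with $\lambda$ inside the redex, or it is of
type~(E). In both situations, a subterm $\cZ a_1\cdots a_k$ that contains
$\lambda$ is replaced by $e\theta$, where
$\theta=\{x_1\mapsto a_1,\dots,x_k\mapsto a_k\}$ and $e$ is a subterm of the
right-hand side of $\cZ$. Moreover, $e$ is an application. For (R), this holds
because the right-hand side of an ordered combinator is not a variable.

The displayed occurrence of $\cZ$ has no copy in $s'$. So $\lambda$ lies in
some $a_l$, and $\lambda'$ lies in the copy of $a_l$ that replaces a certain
occurrence of $x_l$ in $e$. Let $i-1$ be the depth of $\lambda$ in $a_l$. The
first $i-1$ frames do not change, and $F_i=(\cZ a_1\cdots a_{l-1})\,\square$.

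As $e$ is an application, that occurrence of $x_l$ has a parent in $e$. If the
parent is $x_l\,e'$, then $F'_i=\square\,(e'\theta)$, hence $F_i\move F'_i$. If
the parent is $e'\,x_l$, then $F'_i=(e'\theta)\,\square$, and
$\vars(e')\subseteq\{x_1,\dots,x_{l-1}\}$ because $\cZ$ is ordered. Then
$\cZ a_1\cdots a_{l-1}\move e'\theta$, by (P) if $e'$ is a variable and by (E)
otherwise. Again, $F_i\move F'_i$.\qedhere
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:no-move-loop}
There are no term $t$ and substitution $\sigma$ such that $t\move^+t\sigma$.
\end{proposition}
\begin{proof}
Suppose that $t\move^+t\sigma$, with $t$ of least size. If $t$ contains no
constant, then all the moves of this chain are of type (P). They decrease the
size, whereas $t\sigma$ is at least as large as $t$. So $t$ has a leaf.

Every leaf $\lambda$ of $t$ is also a leaf of $t\sigma$. By following its
origins back along the chain, we reach a leaf $g(\lambda)$ of $t$. The function
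$g$ maps a finite non-empty set into itself, so $g^k(\lambda)=\lambda$ for some
$\lambda$ and some $k\ge1$. Concatenate the chain with its instances under
$\sigma,\dots,\sigma^{k-1}$, and let $\tau=\sigma^k$. We get a chain
$t\move^+t\tau$ in which the leaf $\lambda$ of $t\tau$ traces back to the leaf
$\lambda$ of $t$.

Consider the stacks of the leaves on this trace. If the first one is
$F_1,\dots,F_m$, then the last one is $F_1\tau,\dots,F_m\tau$. Choose an index
for each move as in Lemma~\ref{lem:stack}, and let $i$ be the least of these
indices. Every stack that is followed by a move has length at least $i$. In
particular $m\ge i$, so the last stack also has length at least $i$.
Consequently, each move of index $i$ performs a frame step on the $i$-th frame,
and the other moves leave this frame unchanged. Hence $F_i\move^+F_i\tau$.

No frame step leads from the kind $\square\,a$ to the kind $a\,\square$. As
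$F_i$ and $F_i\tau$ are of the same kind, none of the steps between them
changes the kind. So the companion $a$ of $F_i$ satisfies $a\move^+a\tau$. But
$a$ is a proper subterm of $t$, which contradicts the choice of $t$.
\end{proof}

\begin{theorem}\label{thm:no-loop}
An ordered system has no loop. In particular, $\{\cS\}$ has no loop.
\end{theorem}
\begin{proof}
A loop $t\to^+c[t\sigma]$ is a non-empty chain of moves of type (R). If
$c\ne\square$, we append a move of type (P). This gives $t\move^+t\sigma$,
contrary to Proposition~\ref{prop:no-move-loop}.
\end{proof}

The theorem also constrains the loops of ordinary combinatory logic. A
\emph{head step} contracts the redex $\cZ a_1\cdots a_n$ in a term
$\cZ a_1\cdots a_nb_1\cdots b_k$, where $k\ge0$.

\begin{corollary}\label{cor:cl}
In $\{\cS,\cK\}$, every loop contracts a $\cK$-redex that is not applied to a
further argument. Moreover, no non-empty sequence of head steps leads from a
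term to an instance of that term.
\end{corollary}
\begin{proof}
A step $\cK abc\to ac$ becomes a step of $\{\cS,\cKK\}$ when $\cK$ is renamed
to $\cKK$. So the first claim follows from Theorem~\ref{thm:no-loop}. Now
suppose that head steps lead from $t$ to $t\sigma$. Take a variable
$y\notin\vars(t)$; we may assume that $y\sigma=y$. The same steps form a loop
$ty\to^+(ty)\sigma$ in which every contracted redex is applied to a further
argument. This contradicts the first claim.
\end{proof}

\subsection{Systems That Are Not Ordered}\label{sect:converse}
In this subsection, the system contains $\cS$ and $\cKK$. We write $s\gg s'$ if
$s'$ is a subterm of a reduct of $s$. This relation is reflexive, transitive
and closed under substitutions. First, we adapt the classical bracket
abstraction.

\begin{definition}
For a variable $z$, let $D_z$ be the set of terms generated by
$d::=u\,z\mid u\,d\mid d\,d$, where $u$ ranges over the terms that do not
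contain $z$. For $d,d'\in D_z$, we let
\[[z](u\,z)=u,\qquad
[z](u\,d)=\cS(\cKK u)([z]d),\qquad
[z](d\,d')=\cS([z]d)([z]d').\]
\end{definition}

\begin{lemma}\label{lem:abstraction}
For all $d\in D_z$, we have $\vars([z]d)=\vars(d)\setminus\{z\}$ and
$([z]d)\,z\to^*d$.
\end{lemma}
\begin{proof}
By induction on $d$. In the second case, we use
$\cS(\cKK u)vz\to\cKK uz(vz)\to u(vz)$.
\end{proof}

Next, we need terms that hand their last argument over to each of the preceding
ones.

\begin{lemma}\label{lem:broadcast}
There are ground terms $G_0,G_1,\dots$ such that $G_j\,a_1\cdots a_m\,b\gg
a_l\,b$ for all $1\le l\le m\le j$ and all terms $a_1,\dots,a_m,b$.
\end{lemma}
\begin{proof}
Let $G_0=\cS$. Given $G_j$, let $d=\cKK\big(G_j(\cS yz)\big)(\cS\cS yz)$. Then
$d\in D_z$ and
\[[z]d=\cS\Big(\cS(\cKK\cKK)\big(\cS(\cKK G_j)(\cS y)\big)\Big)(\cS\cS y)
\in D_y.\]
Let $G_{j+1}=[y][z]d$. By Lemma~\ref{lem:abstraction}, this term is ground and
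$G_{j+1}yz\to^*d$. We proceed by induction on $m$.
\begin{itemize}
\item (Base: $m=1$) We have $G_ja_1b\gg\cS\cS a_1b\to\cS b(a_1b)\gg a_1b$.
\item (Induction: $m\ge2$) At least one argument follows $a_2$, so
\begin{align*}
G_ja_1\cdots a_mb
&\to^*\cKK\big(G_{j-1}(\cS a_1a_2)\big)(\cS\cS a_1a_2)\,a_3\cdots a_mb\\
&\to G_{j-1}(\cS a_1a_2)\,a_3\cdots a_mb.
\end{align*}
By the induction hypothesis, the last term is related by $\gg$ to $a_lb$ for
every $l\ge3$. It is also related to $\cS a_1a_2b$, which rewrites to
$a_1b(a_2b)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For a system of proper combinators that contains $\cS$ and $\cKK$, the
following are equivalent: (i) it has a ground loop; (ii) it has a loop;
(iii) it is not ordered.
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem~\ref{thm:no-loop}.
Assume (iii), and let $\cZ x_1\cdots x_n\to r$ be a rule that is not ordered.
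For some $i$, either $r=x_i$, or $r$ has a subterm $e\,x_i$ where $e$ contains
a variable $x_j$ with $j\ge i$. Let $N$ be the size of $r$, let $G=G_N$, and
define
\[x_k\theta=G\ \ (k<i),\qquad x_i\theta=z,\qquad x_k\theta=Gz\ \ (k>i).\]
The term $d=(\cZ x_1\cdots x_n)\theta$ belongs to $D_z$, and $d\to r\theta$.
\begin{itemize}
\item Suppose that $r=x_i$, so that $d\to z$. The term $a=[z](\cS\cS z\,d)$ is
ground, and we have the loop $aa\to^+\cS\cS aa\to\cS a(aa)$.
\item Otherwise, we claim that every subterm $e$ of $r$ that contains some
$x_j$ with $j\ge i$ satisfies $(e\theta)\,z\gg z\,b_1\cdots b_m\,z$ for some
$m\ge0$ and some terms $b_1,\dots,b_m$.

We use induction on $e$. Write $e=x_he_1\cdots e_k$ and note that $k<N$. If
$h=i$, then $(e\theta)z$ already has the required form. If $h>i$, then
$(e\theta)z=Gz(e_1\theta)\cdots(e_k\theta)z\gg zz$ by
Lemma~\ref{lem:broadcast}. If $h<i$, then some $e_l$ contains $x_j$.
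Lemma~\ref{lem:broadcast} gives $(e\theta)z\gg(e_l\theta)z$, and the induction
hypothesis applies.

By the claim, $r\theta\gg z\,b_1\cdots b_m\,z$ for some terms $b_1,\dots,b_m$,
which contain no variable other than $z$. Let $a=\cKK^m([z]d)$, let
$\eta=\{z\mapsto a\}$, and consider the ground term
$t=(z\,b_1\cdots b_m\,z)\eta$. The rule of $\cKK$ discards
$b_1\eta,\dots,b_m\eta$ one after the other. Hence
\[t\to^m([z]d)\,a\to^*d\eta\to r\theta\eta\gg t,\]
which is a ground loop.\qedhere
\end{itemize}
\end{proof}

\section{Fixed Points}\label{sect:fixed}
In this section, the system is distributive. We use the following consequence
of Definition~\ref{def:distributive}.
\begin{itemize}
\item[(D)] A right-hand side $r$ is an application, and every application in
$r$ ends with the variable $x_n$. Each of them either is $x_i\,x_n$ with $i<n$,
or has an application as its right part.
\end{itemize}

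The argument of Section~\ref{sect:ordered} does not carry over to conversion,
because a backward step can create constants. Instead, we record the history of
each application in a name. A fixed point yields two named copies of one term,
one of which lies inside the other up to conversion. We show that such a pair
always contains a smaller one.

\subsection{Names}
A \emph{name} is a non-empty finite sequence of positions. We write
$\alpha\cdot q$ for the name $\alpha$ extended by the position $q$, and
$\alpha\cdot\omega$ for the concatenation of two sequences. Two names are
\emph{comparable} if one is a prefix of the other. We write
$\alpha\approx\beta$ if $\alpha$ and $\beta$ become equal after appending some
entries $\epsilon$ to each. This is an equivalence relation, and equivalent
names are comparable.

\begin{definition}
A \emph{named term} is a term in which every application carries a name. We
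write $\app{\alpha}{A}{B}$ for the application of $A$ to $B$ with name
$\alpha$. The \emph{erasure} of a named term is obtained by deleting the names.
In the \emph{initial naming} of a term, the application at position $p$ is
named $\seq{p}$.

Named terms are rewritten like their erasures. If the outermost application of
the redex is named $\alpha$, then the application created at position $q$ of
the right-hand side is named $\alpha\cdot q$. The names in the context and in
the arguments are kept.
\end{definition}

This is again an orthogonal system. It has one binary symbol for each name, and
one rule for each way of naming a left-hand side. So it is confluent, and the
remarks of Section~\ref{sect:prel} on partial applications still hold. We keep
the symbols $\to$ and $\simeq$ for named terms. Every step on an erasure lifts
to exactly one named step.

By (D), each reduct of an application named $\alpha$ is an application whose
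name is $\alpha$ followed by zero or more entries $\epsilon$. Variables and
constants cannot be rewritten. Hence, by confluence:
\begin{itemize}
\item[(N)] If $U\simeq V$ and $U$ is an application, then so is $V$, and their
root names are equivalent.
\end{itemize}

We now fix a term $t$, with initial naming $T$. A named term is
\emph{reachable} if it is a subterm of a reduct of $T$. Subterms and reducts of
reachable terms are reachable.

\begin{lemma}\label{lem:nesting}
Suppose that, in a reachable term, an application named $\beta$ lies strictly
below an application named $\alpha$. Then $\alpha$ and $\beta$ are not
comparable, and the first entry of $\alpha$ is a prefix of the first entry of
$\beta$.
\end{lemma}
\begin{proof}
We show that $\alpha=\gamma\cdot q\cdot\alpha'$ and
$\beta=\gamma\cdot q'\cdot\beta'$, where the position $q$ is a proper prefix of
the position $q'$ and the sequences $\gamma,\alpha',\beta'$ may be empty. This
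implies both claims.

The property holds in $T$. Suppose that it holds before a step that contracts a
redex named $\delta$, and take two nested applications after the step. If both
have just been created, then the property holds with $\gamma=\delta$.
Otherwise, map each of them to the application of which it is a copy, or to the
root of the redex if it has just been created. The two images are strictly
nested in the same order, so their names have the property. The property is
preserved when either name is extended.
\end{proof}

\begin{lemma}\label{lem:content}
Let $\app{\alpha}{A}{B}$ be reachable.
\begin{itemize}
\item[(a)] There is a term $U_0=\app{\alpha}{A_0}{B_0}$ with $A_0\to^*A$ and
$B_0\to^*B$ that arises as follows. If $\alpha=\seq{p}$, then $U_0=T|_p$. If
$\alpha=\beta\cdot q$ for a name $\beta$, then $U_0$ is the subterm at position
$q$ of the contractum of a reachable redex named $\beta$.
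\item[(b)] If $\app{\alpha}{A'}{B'}$ is also reachable, then $A\simeq A'$ and
$B\simeq B'$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), trace the application backwards along the reduction from $T$, until
reaching $T$ or the step that created it. Each step in between either rewrites
one of its two parts or leaves both unchanged.

We prove (b) by induction on the length of $\alpha$.
\begin{itemize}
\item (Base) If $\alpha=\seq{p}$, then (a) gives the same term $U_0$ for both
applications.
\item (Induction) If $\alpha=\beta\cdot q$, then (a) gives two reachable
redexes named $\beta$. By the induction hypothesis, their left parts are
convertible, and so are their right parts. The left parts are partial
applications. So the two redexes have the same combinator, and their
corresponding arguments are convertible. Their contracta are therefore
instances of the same named right-hand side under convertible substitutions.
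The claim follows from (a).\qedhere
\end{itemize}
\end{proof}

\subsection{Stable Subterms}
Next, we single out subterms that rewriting can neither erase nor take apart.
The following definition and lemma apply both to terms and to named terms.

\begin{definition}
We write $U\rhd V$ if $U$ is an application with right part $V$, or if $U$ is a
partial application and $V$ is one of its arguments. We let $\succ$ be the
transitive closure of ${\simeq}\circ{\rhd}\circ{\simeq}$.
\end{definition}

Whether $\rhd^+$ can select the subterm at a given position depends only on the
erasure. It is not affected by rewriting inside the selected subterm.

\begin{lemma}\label{lem:stable}
If $U\succ V$, then $U\to^*U'\rhd^+V'$ for some $U'$ and some $V'\simeq V$.
\end{lemma}
\begin{proof}
First, we show that if $U_0\rhd V_0$ and $U_0\to^*U'$, then $U'\rhd^+V'$ for
some reduct $V'$ of $V_0$. This is clear if $V_0$ is an argument of the partial
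application $U_0$. If $U_0=A\,V_0$, we claim that every reduct has the form
$A_1(A_2(\cdots(A_kV')))$ with $k\ge1$ and $V_0\to^*V'$. A step inside some
$A_j$ or inside $V'$ preserves this form. Any other step contracts a redex
$A_j(\cdots(A_kV'))$. By (D), the contractum is an application that ends with
the last argument of the redex, so the form is again preserved.

If $U\simeq U_0\rhd V_0\simeq V$, we apply this to a common reduct $U'$ of $U$
and $U_0$. The general case follows by induction on the number of
$\rhd$-steps, performing each further reduction inside the subterm selected so
far.
\end{proof}

Along a line of descent, the right part of an application can only grow. As
long as it stays the same, the left part shrinks. This is the content of the
next lemma.

\begin{lemma}\label{lem:descent}
Let $\app{\alpha}{A}{B}$ and $\app{\beta}{A'}{B'}$ be reachable, where $\alpha$
is a proper prefix of $\beta$. Then
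\begin{equation}\label{eq:lex}
B'\succ B,\qquad\text{or}\qquad B'\simeq B\ \text{ and }\ A\succ A'.
\end{equation}
\end{lemma}
\begin{proof}
As a relation between the pairs $(A,B)$ and $(A',B')$,
condition~\eqref{eq:lex} is transitive and invariant under conversion. We use
induction on the length of $\beta$.

Write $\beta=\gamma\cdot q$. By Lemma~\ref{lem:content}(a), there is a
reachable redex $\app{\gamma}{P}{a_n}$, with $P=\cZ a_1\cdots a_{n-1}$, whose
contractum has at position $q$ a subterm $\app{\beta}{A_0}{B_0}$ with
$A_0\simeq A'$ and $B_0\simeq B'$. Let $r$ be the right-hand side of $\cZ$. By
(D), there are two cases.
\begin{itemize}
\item If $r|_q=x_i\,x_n$ with $i<n$, then $B_0=a_n$ and $P\rhd a_i=A_0$.
\item Otherwise, the right part of $r|_q$ is an application that ends with
$x_n$. Then $B_0\rhd^+a_n$.
\end{itemize}
In both cases,~\eqref{eq:lex} holds between $(P,a_n)$ and $(A',B')$. If
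$\gamma=\alpha$, then $P\simeq A$ and $a_n\simeq B$ by
Lemma~\ref{lem:content}(b), and we are done. Otherwise, the induction
hypothesis gives~\eqref{eq:lex} between $(A,B)$ and $(P,a_n)$, and we conclude
by transitivity.
\end{proof}

\subsection{Twins}
\begin{definition}
Two reachable terms are \emph{twins} if they have the same erasure.
\end{definition}

Lemma~\ref{lem:descent} leads from comparable names to the relation $\succ$.
For twins, we can also go the other way.

\begin{lemma}\label{lem:twins}
Let $U$ and $V$ be twins with $U\succ V$. Then there is a position at which $U$
and $V$ have applications whose names are distinct and comparable.
\end{lemma}
\begin{proof}
Let $u$ be the common erasure. For every position $p$ of an application in $u$,
let $\alpha_p$ and $\beta_p$ be the names at $p$ in $U$ and $V$. Let $U_0=U$
and $V_0=V$, and let $W_0$ be the initial naming of $u$.

We construct named terms $U_k,V_k,W_k$ with a common erasure, such that $U_k$
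and $V_k$ are twins and $U_k\succ V_k$. Given these, Lemma~\ref{lem:stable}
yields
\[U_k\to^*U'_k\rhd^+U_{k+1}\qquad\text{with}\qquad U_{k+1}\simeq V_k.\]
We perform the same steps on $V_k$ and $W_k$, and select the same position:
\[V_k\to^*V'_k\rhd^+V_{k+1},\qquad W_k\to^*W'_k\rhd^+W_{k+1}.\]
Then $U_{k+1}\simeq V_k\succ V_{k+1}$, so the construction continues. As
$U_k\succ V_k$, the term $U_k$ is convertible to an application. By (N), it is
an application, and hence so are $V_k$ and $W_k$.

Let $\seq{p_k}\cdot\omega_k$ be the root name of $W_k$. Replacing every name
$\seq{p}\cdot\omega$ by $\alpha_p\cdot\omega$ turns $W_0$ into $U_0$, and this
replacement commutes with rewriting and with taking subterms. The same holds
for $\beta_p$ and $V_0$. So the root names of $U_k$ and $V_k$ are
$\alpha_{p_k}\cdot\omega_k$ and $\beta_{p_k}\cdot\omega_k$.

The root name of $W'_k$ also starts with $p_k$. By Lemma~\ref{lem:nesting},
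applied with $u$ in place of $t$, the position $p_k$ is a prefix of $p_{k+1}$.
As $u$ is finite, we have $p_k=p_{k+1}$ for some $k$. Call this position $p$.
From $U_{k+1}\simeq V_k$ and (N), we get
\[\alpha_p\cdot\omega_{k+1}\approx\beta_p\cdot\omega_k.\]
Thus $\alpha_p$ and $\beta_p$ are prefixes of one sequence, so they are
comparable.

Suppose that $\alpha_p=\beta_p$. Then the root name of $U_{k+1}$ is equivalent
to that of $U_k$, and hence to that of $U'_k$. But $U_{k+1}$ is a proper
subterm of the reachable term $U'_k$. This contradicts
Lemma~\ref{lem:nesting}.
\end{proof}

\begin{proposition}\label{prop:no-twins}
There are no twins $U$ and $V$ such that $U\succ V$.
\end{proposition}
\begin{proof}
Take such twins of least size, and let $p$ be given by Lemma~\ref{lem:twins}.
Write the terms $U|_p$ and $V|_p$, in one order or the other, as
$\app{\alpha}{A}{B}$ and $\app{\beta}{A'}{B'}$, where $\alpha$ is a proper
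prefix of $\beta$. Then $A,A'$ are twins, and so are $B',B$. Both pairs are
smaller than $U,V$. By Lemma~\ref{lem:descent}, we have $A\succ A'$ or
$B'\succ B$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:no-fixed}
In a distributive system, there are no terms $t,f_1,\dots,f_k$ with $k\ge1$
such that $t\simeq f_1(f_2(\cdots(f_k\,t)))$. In particular, no term has a
fixed point under weak conversion.
\end{theorem}
\begin{proof}
Such a conversion gives $t\succ t$. By Lemma~\ref{lem:stable}, we have
$t\to^*s\rhd^+t'$ with $t'\simeq t$. Let $u$ be a common reduct of $t$ and
$t'$. By rewriting $t'$ inside $s$, we obtain
\[t\to^*u\qquad\text{and}\qquad t\to^*s'\rhd^+u.\]
Lift both reductions to the initial naming $T$ of $t$. This gives $T\to^*U$ and
$T\to^*T'\rhd^+V$, where $U$ and $V$ have the erasure $u$. So $U$ and $V$ are
twins, and $U\succ V$ because $U\simeq T'$. This contradicts
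Proposition~\ref{prop:no-twins}.
\end{proof}

\begin{corollary}\label{cor:wos}
The equations $\cB xyz=x(yz)$ and $\cS xyz=xz(yz)$ have a model in which
$f\,t\ne t$ for all elements $f$ and $t$. Hence $\{\cB,\cS\}$ has neither the
weak nor the strong fixed point property. The same holds for every non-empty
distributive system, such as $\{\cS,\cB,\cQ,\cO,\cKK\}$.
\end{corollary}
\begin{proof}
Take the terms modulo $\simeq$ and apply Theorem~\ref{thm:no-fixed}.
\end{proof}

\begin{example}[Example~\ref{ex:chain-bs} continued]
For $m<n$, we have $t_m\to^+f^k(t_n)$ for some $k\ge1$. So the terms
$t_0,t_1,\dots$ are pairwise inconvertible, although they all unfold to
$f(f(f(\cdots)))$.
\end{example}

\begin{example}
Theorem~\ref{thm:no-fixed} does not extend to arbitrary contexts. For
$u=\cB(\cB(\cB\cB))$, we have
\[u\cB\cB\cB\cB\to\cB(\cB\cB)(\cB\cB)\cB\cB\to\cB\cB(\cB\cB\cB)\cB
\to\cB(\cB\cB\cB\cB)\to u.\]
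Repetitions of this kind are studied in~\cite{ikebuchiN18}. The occurrence of
$u$ in $u\cB\cB\cB\cB$ is not selected by $\rhd^+$.
\end{example}

\section{Related Work}\label{sect:related}
Our starting point is the distinction between loops and binary chains drawn
in~\cite{payet24}. That paper, like~\cite{emmesEG12,endrullisZ15}, gives a
method for proving non-termination without a loop. We address the complementary
task of proving that no loop exists. The closest earlier results are the
following.
\begin{itemize}
\item Zantema and Geser~\cite{zantemaG96,geserZ99} give necessary conditions
for the existence of loops. They use them on small non-looping systems
constructed for this purpose.
\item Bergstra and Klop~\cite{bergstraK79} showed that $\{\cS\}$ has no cycle
$t\to^+t$. Waldmann~\cite{waldmann00} extended this to ground loops.
In~\cite{endrullisZ15}, the absence of loops for $\{\cO\}$ is reported and
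attributed to~\cite{starlings}. Theorem~\ref{thm:no-loop} contains these
results, and it allows ordered combinators to be mixed freely.
Corollary~\ref{cor:cl} is in the spirit of Klop's study of cycles in
combinatory logic~\cite{klop80}. Nakano and Iwami~\cite{nakanoI24} prove the
non-termination of eight further combinators with tree automata. By
Theorem~\ref{thm:no-loop}, at least seven of these proofs cannot be replaced by
a loop.
\item The fixed point properties of fragments were studied by
Smullyan~\cite{smullyan85}, McCune and Wos~\cite{mccuneW91,wos93} and
Statman~\cite{statman93}. Imamura~\cite{imamura26a} recently proved that
$\{\cB,\cM\}$ lacks the strong property under weak conversion, which solves a
problem of Smullyan. That system has the weak property and has loops, so it
lies outside our classes. The term $\cS hh$ of Section~\ref{sect:intro-fixed}
is modelled on the non-standard fixed point combinator
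$\cB\cM(\cB(\cB\cM)\cB)$, see~\cite{imamura26b}.
\item In deciding the word problem for $\cS$, Sun~\cite[Lemma~3.1]{sun26}
obtains Theorem~\ref{thm:no-fixed} for the ground terms of $\{\cS\}$. The proof
there aligns right spines, and it rests on an explicit description of the head
evaluation of $\cS$-terms. Our proof needs no such description, and so it also
covers universal systems such as $\{\cS,\cKK\}$.
\item Tracing occurrences back to their origins is a standard
tool~\cite{terese03}, and our names are a simplified form of L\'evy's
labels~\cite{levy78}. The idea of separating terms that have the same infinite
unfolding by the speed at which they produce it underlies the clocked B\"ohm
trees of~\cite{endrullisHK10}.
\end{itemize}

\section{Conclusion}\label{sect:conclusion}
We have proved that ordered systems have no loop, and that this criterion is
exact for systems of proper combinators containing $\cS$ and $\cKK$. We have
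also proved that distributive systems have no fixed point under weak
conversion. Thus witnesses other than loops, such as binary chains, are needed
already for the rule of $\cS$, and for a universal system with two rules.

Two questions remain open. We do not know whether a variable can have a fixed
point in an ordered system that is not distributive. Other terms can: with the
ordered rule $\cZ xyz\to xy$, the term $xy$ is a fixed point of $\cZ xy$. Nor
do our results decide whether $\{\cB,\cS\}$ has fixed points under $\beta$- or
$\beta\eta$-conversion.

\begin{thebibliography}{99}
\bibitem{baaderN98} F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}. Cambridge University Press, 1998.

\bibitem{starlings} H.~Barendregt, J.~Endrullis, J.~W.~Klop and J.~Waldmann.
Dance of the starlings. In \emph{Raymond Smullyan on Self Reference}.
Springer, 2017.

\bibitem{bergstraK79} J.~A.~Bergstra and J.~W.~Klop.
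Church--Rosser strategies in the lambda calculus.
\emph{Theoretical Computer Science} 9, 1979.

\bibitem{emmesEG12} F.~Emmes, T.~Enger and J.~Giesl.
Proving non-looping non-termination automatically. In \emph{Proc.\ IJCAR},
2012.

\bibitem{endrullisHK10} J.~Endrullis, D.~Hendriks and J.~W.~Klop.
Modular construction of fixed point combinators and clocked B\"ohm trees.
In \emph{Proc.\ LICS}, 2010. arXiv:1002.2578.

\bibitem{endrullisZ15} J.~Endrullis and H.~Zantema.
Proving looping and non-looping non-termination by finite automata.
arXiv:1505.00478, 2015. Extended version of a paper in \emph{Proc.\ RTA} 2015.

\bibitem{geserZ99} A.~Geser and H.~Zantema.
Non-looping string rewriting.
\emph{RAIRO Theoretical Informatics and Applications} 33, 1999.

\bibitem{ikebuchiN18} M.~Ikebuchi and K.~Nakano.
On repetitive right application of B-terms. In \emph{Proc.\ FSCD}, 2018.

\bibitem{imamura26a} T.~Imamura.
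Bluebirds and mockingbirds cannot produce a fixed-point combinator.
arXiv:2609.21765, 2026.

\bibitem{imamura26b} T.~Imamura.
Fixed-point combinators in algebras of bluebirds and mockingbirds.
arXiv:2610.37108, 2026.

\bibitem{klop80} J.~W.~Klop.
Reduction cycles in combinatory logic. In \emph{To H.~B.~Curry: Essays on
Combinatory Logic, Lambda Calculus and Formalism}. Academic Press, 1980.

\bibitem{levy78} J.-J.~L\'evy.
\emph{R\'eductions correctes et optimales dans le lambda-calcul}.
Thesis, Universit\'e Paris~VII, 1978.

\bibitem{mccuneW91} W.~McCune and L.~Wos.
The absence and the presence of fixed point combinators.
\emph{Theoretical Computer Science} 87:221--228, 1991.

\bibitem{nakanoI24} K.~Nakano and M.~Iwami.
Disproving termination of non-erasing sole combinatory calculus with tree
automata. In \emph{Proc.\ CIAA}, 2024. Full version: arXiv:2406.14305.

\bibitem{payet24} \'E.~Payet.
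Non-termination in term rewriting and logic programming.
\emph{Journal of Automated Reasoning} 68, 2024. arXiv:2312.13949.

\bibitem{smullyan85} R.~Smullyan. \emph{To Mock a Mockingbird}. Knopf, 1985.

\bibitem{statman93} R.~Statman.
Some examples of non-existent combinators.
\emph{Theoretical Computer Science} 121, 1993.

\bibitem{sun26} Y.~Sun.
The word problem for the S combinator is decidable. arXiv:2612.37850, 2026.

\bibitem{tptp} G.~Sutcliffe.
The TPTP problem library and associated infrastructure.
\emph{Journal of Automated Reasoning} 59, 2017.

\bibitem{terese03} Terese. \emph{Term Rewriting Systems}.
Cambridge University Press, 2003.

\bibitem{waldmann00} J.~Waldmann. The combinator S.
\emph{Information and Computation} 159:2--21, 2000.

\bibitem{wos93} L.~Wos.
The kernel strategy and its use for the study of combinatory logic.
\emph{Journal of Automated Reasoning} 10, 1993.

\bibitem{zantemaG96} H.~Zantema and A.~Geser.
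Non-looping rewriting. Technical Report UU-CS-1996-03, Utrecht University,
1996.
\end{thebibliography}

\end{document}
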